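# Exact controllability on diffeomorphism groups with sparse controls

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove an exact Rashevsky–Chow theorem on the group of smooth diffeomorphisms of a closed connected manifold. Suppose that a family of vector fields generates a dense Lie algebra and contains fields that are plane waves in one chart, with frequencies meeting $[R,R^\gamma]$ for some $\gamma$ and all large $R$. Then every diffeomorphism isotopic to the identity is attained by a smooth control. Larger gaps in the spectrum of the controls rule out exact controllability. On the torus this determines all exactly controllable sets of Fourier modes. On the circle the modes $1,2,4,16,256,\dots$ suffice, although their brackets do not span the tangent space.

## 1 Introduction

A system with few controls can reach many states, because motions that do not commute create new directions. On a connected manifold of finite dimension this is the theorem of Rashevsky (1938) and Chow (1939). If the Lie algebra $\mathrm{Lie}\,\mathcal F$ generated by a family $\mathcal F$ of complete vector fields spans every tangent space, then the group $\mathcal P(\mathcal F)$ generated by their flows acts transitively.

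In infinite dimensions the brackets usually span only a dense subspace, and one expects only that the orbits are dense. Heintze and Liu (1999) proved this on complete Hilbert manifolds. Khajeh Salehani and Markina (2012) stated it for manifolds modelled on convenient spaces, and applied it to the first two Fourier modes on the group $\mathrm{Diff}_0(S^1)$. For approximate controllability on other diffeomorphism groups, see (Agrachev and Sarychev 2022) and (Agrachev and Kazandjian 2026). None of these results is used below.

Exact controllability is known in fewer cases. Agrachev and Caponigro (2009) proved it on $\mathrm{Diff}_0(M)$ for transitive families closed under multiplication by smooth functions; see also (Arguillère and Trélat 2017) and (Grong and Schmeding 2024). Grong *et al* (2015) treated certain distributions of finite codimension on $\mathrm{Diff}_0(S^1)$. Arguillère (2020) proved an exact theorem on Banach manifolds under a strong bracket generating condition. The factorization into optimal transport maps of Abdelgalil and Georgiou (2026) covers gradient fields. In all these results the space of controls is large: it has finite codimension, depends on arbitrary functions, or fills the tangent space after boundedly many brackets.

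This leaves open where, between finitely many modes and all of them, approximate controllability becomes exact. We answer this question on tori. Say that a set of nonnegative numbers has *polynomial gaps* if, for some $\gamma$, it meets $[R,R^\gamma]$ for all large $R$. Part of Theorem 3.3 reads:

> The smooth vector fields with Fourier spectrum in a symmetric set $S\subset\mathbb Z^d$ are exactly controllable on $\mathrm{Diff}_0(\mathbb T^d)$ if and only if $S$ generates $\mathbb Z^d$ and $\{|n|:n\in S\}$ has polynomial gaps.

Thus $O(\log\log R)$ well-placed controls below frequency $R$ are enough.

Both halves come from results on an arbitrary closed connected manifold. Theorem 3.1 gives exact controllability when $\mathrm{Lie}\,\mathcal F$ is dense and $\mathcal F$ contains *waves* whose frequencies have polynomial gaps. For example, any family with dense Lie algebra becomes exactly controllable when the fields $\chi(x)\sin(2^{2^j}x_1)\partial_1$ are added, where $\chi$ is a bump function in an arbitrarily small chart. Theorem 3.2 shows that the reachable set is meagre if the spectrum of the controls does not have polynomial gaps. We do not characterize exact controllability for arbitrary families. Our controls switch infinitely often, so we obtain no factorization into finitely many flows.

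The key step is Lemma 2.5. A displacement of size about $1/N$ costs almost nothing, yet it changes the phase of a wave of frequency $N$ by an amount of order one. By superposing such displacements we give the wave any slowly varying amplitude. Brackets of two such waves then produce any slowly varying field, and an iteration removes the error. Correcting slow errors by fast oscillations is the idea of Nash (1954, 1956). The superposition is a form of the Weyl functional calculus (Anderson 1969). The reduction to one chart follows Agrachev and Caponigro (2009).

Section 2 contains the tools and the key lemma. Section 3 proves the theorems and ends with the example of the circle.

## 2 Foundations: words and waves

Throughout, $M\subset\mathbb R^D$ is a closed connected smooth manifold of dimension $d\ge1$. The space $\mathrm{Vec}(M)$ of smooth vector fields and the identity component $\mathrm{Diff}_0(M)$ carry the $C^\infty$ topology. We write $\|\cdot\|_k$ for $C^k$ norms, $e^X$ for the time-one map of $X$, and $g^*X=(Dg)^{-1}X\circ g$. Thus $e^{g^*X}=g^{-1}e^Xg$. In coordinates, $L_YX=[Y,X]=Y\cdot\nabla X-X\cdot\nabla Y$.

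For $\lambda\geq1$, the notation
$$u=O(\alpha;\lambda)$$
means that $\|u\|_k\le C_k\alpha\lambda^k$ for all $k\ge0$, with constants independent of the varying parameters.

We use the standard tame estimates (Hamilton 1982). The interpolation inequality $\|u\|_k^2\le C_k\|u\|_0\|u\|_{2k}$ gives
$$u=O(1;\lambda),\quad\|u\|_0\le C\alpha^2\quad\Longrightarrow\quad u=O(\alpha;\lambda).\tag{1}$$
For diffeomorphisms $g$ with $g^{\pm1}$ bounded in $C^1$, one has $\|f\circ g\|_k\le C_k(\|f\|_k+\|f\|_1\|g\|_k)$ and $\|g^{-1}\|_k\le C_k(1+\|g\|_k)$. Among such diffeomorphisms, being $O(1;\lambda)$ is therefore preserved by inversion and by boundedly many compositions. Together with Gronwall's inequality these estimates give the following.

**Lemma 2.1.** Let $\phi,\psi$ be the time-one maps of time-dependent fields $u,v$, with $\int_0^1\|u_t\|_1dt\le L$. Then
$$\|\phi^{\pm1}-\mathrm{id}\|_k\le C_{k,L}\int_0^1\|u_t\|_k\,dt,\qquad\|\phi-\psi\|_0\le C_L\int_0^1\|u_t-v_t\|_0\,dt.$$

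A *word* is a composition $e^{X_Q}\circ\dots\circ e^{X_1}$, and the $X_l$ are its *letters*. If the $C^1$ norms of the letters sum to at most 1, all subwords are uniformly Lipschitz. Replacing the factors by other maps then changes the word, in $C^0$, by at most a constant times the sum of the individual errors.

**Lemma 2.2.** Let $P\in\mathbb N$ and $X_1,\dots,X_Q=O(\alpha;\lambda)$, with $Q\alpha\lambda\le1$. Let $Y$ be either

(a) the sum $X_1+\dots+X_Q$, or

(b) a fixed Lie polynomial in $X_1,\dots,X_Q$.

Then some word $\Phi$ with at most $CQ$ letters of the form $tX_l$, $|t|\le C$, satisfies $\|\Phi-e^Y\|_0\le C(Q\alpha\lambda)^P$. In case (a), $C$ is independent of $Q$.

*Proof of Lemma 2.2.* There is such a word whose formal expansion in noncommuting variables $X_l$ agrees with that of $e^Y$ below degree $P$. In case (a) this is the splitting formula of Suzuki (1990) and Yoshida (1990), which attains order $2j$ with at most $2\cdot3^{j-1}Q$ factors and coefficients bounded in terms of $j$. In case (b) it holds because a free nilpotent Lie group is generated by the one-parameter subgroups of its generators.

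Apply Taylor's formula along the flows to a coordinate function $f$ of $\mathbb R^D$. The terms of degree below $P$ cancel. The rest is $O((Q\alpha\lambda)^P)$, since $\|X_{l_1}\cdots X_{l_j}f\|_0\le C_j(\alpha\lambda)^j$. Q.E.D.

**Definition 2.3.** A set $\Lambda\subset[0,\infty)$ has *polynomial gaps* if there is $\gamma>1$ such that $\Lambda\cap[R,R^\gamma]\ne\emptyset$ for all large $R$. In particular, $\Lambda$ is unbounded.

**Definition 2.4.** Fields $Z_j\in\mathrm{Vec}(M)$ form a sequence of *waves*, with *frequencies* $N_j\to\infty$, if:

- $Z_j=O(N_j^a;N_j)$ on $M$ for some fixed $a\ge0$;
- in one fixed chart $U$ we have $Z_j=\mathrm{Re}(A_je^{in_j\cdot x})$, where $n_j\in\mathbb R^d$, $|n_j|=N_j$, and the maps $A_j:U\to\mathbb C^d$ satisfy $A_j=O(1;1)$ and $|A_j|\ge c>0$.

Put $U_\rho=\{|x|<\rho\}$. After shrinking, translating and dilating the chart, we assume that $U=U_6$ and that the chart extends beyond its closure. This multiplies the frequencies by a constant.

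**Lemma 2.5.** Let $\mathcal F\subset\mathrm{Vec}(M)$ generate a dense Lie algebra, and let a sequence of waves be given. There are a finite-dimensional space $V\subset\mathrm{Lie}\,\mathcal F$ and an integer $p$ with the following property.

Fix $b$ and $K$, and let $\theta$ be large. Let $Z$ be one of the waves, with wave vector $n$ and frequency $N\in[\theta^{10},\theta^b]$. Let $B=O(1;\theta)$ be $\mathbb C^d$-valued and supported in $U_1$. Then
$$\Big\|Be^{in\cdot x}-\sum_{l=1}^Qc_l\,g_l^*Z\Big\|_0\le C\theta^{-K},\qquad Q\le C\theta^p,\quad|c_l|\le CN^p,\tag{2}$$
where $c_l\in\mathbb C$ and each $g_l$ is a product of at most $p$ maps $e^Y$ with $Y\in V$, $\|Y\|_0\le CN^{-1/2}$.

The constant $C$ may depend on $b$, $K$ and the constants in the bound for $B$. It is essential that $V$ and $p$ do not.

*Proof of Lemma 2.5.* Put $h=1/N$, $\nu=n/N$ and $\mathbf e=e^{in\cdot x}$. All estimates are uniform in the unit vector $\nu$. A quantity is *negligible* if its supremum is $O(\theta^{-K})$ for every $K$.

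For fields $Y_1,\dots,Y_q$ define
$$\mu:T^*M\to\mathbb R^q,\qquad\mu(x,\xi)=\big(\xi(Y_l(x))\big)_l.$$
First take fields spanning $TM$, together with their products with the coordinate functions of $\mathbb R^D$. Then $\mu(x,\xi)\ne0$ for $\xi\neq0$, and $(x,\xi)$ can be recovered smoothly from $\mu(x,\xi)$. Hence $\mu$ induces an embedding of the cosphere bundle into $S^{q-1}$. This condition is $C^1$-open, so we may arrange it with $Y_l\in\mathrm{Lie}\,\mathcal F$.

The cone $\mu(T^*M\setminus0)$ is now a closed submanifold of $\mathbb R^q\setminus0$. Write the projection of a tubular neighbourhood as $y\mapsto\mu(x(y),\xi(y))$. Let $\omega$ be a cutoff equal to 1 near the cone and supported in a closed tube. Let $\kappa$ be a cutoff equal to 1 near 0 and supported in $[-\frac12,\frac12]$. For a complex function $f=O(1;\theta)$ supported in $U_4$, put
$$F(y)=\omega(y)\,\kappa(|\xi(y)-\nu|)\,f(x(y))=\int\hat F(s)e^{is\cdot y}ds.$$
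Then $F=O(1;\theta)$ is supported in a fixed compact set. Hence $\hat F$ and its derivatives are $O((1+|s|/\theta)^{-m})$ for every $m$. With $s\cdot Y=\sum s_lY_l$ and $g_s=e^{hs\cdot Y}$, define
$$\mathcal T_fW=\int\hat F(s)\,\kappa(|s|/\theta^2)\,g_s^*W\,ds.$$

**Claim 2.5.1.** Let $W=O(N^a;N)$ be a complex vector field.

(i) Up to a negligible error, $\mathcal T_fW$ is a linear combination of $O(\theta^{3q})$ fields $g_s^*W$, $|s|\le\theta^2$, with bounded coefficients independent of $W$.

(ii) $\mathcal T_fW$ is negligible outside $U_5$.

(iii) If $W=A\mathbf e$ on $U$, with $A=O(1;\theta)$, then on $U_5$, for every $m$,
$$\mathcal T_fW=\mathbf e\sum_{j<m}h^jP_j(f)A+O(\theta^{q-6m}).$$
Here $P_j(f)$ is a differential operator of order at most $j$. Its coefficients are linear combinations, with $O(1;1)$ coefficients, of derivatives of $f$ of order at most $2j$. Moreover,
$$P_0(f)=f,\qquad P_1(f)=-i\sum_l(\partial_lF)(\mu(x,\nu))\,L_{Y_l}+\text{a scalar function}.\tag{3}$$
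If instead $W=A\bar{\mathbf e}$ on $U$, then $\mathcal T_fW$ is negligible on $U_5$.

*Proof of Claim 2.5.1.* (i) Every $s$-derivative of the integrand is $O(N^a)$. By Poisson summation, the integral differs negligibly from its Riemann sum over $\theta^{-1}\mathbb Z^q$.

(ii) Fix $x\notin U_5$ and put
$$E_x=\mu(T_x^*M)^\perp=\{s:s\cdot Y(x)=0\}.$$
In a chart, $g_s(x)$ is a smooth function of $hs$ whose differential at 0 vanishes on $E_x$. For $|s|\le\theta^2$, its $s$-derivatives of order $j\ge1$ along $E_x$ are therefore $O(h^{1+j/2})$. By the chain rule, those of $g_s^*W(x)$ are $O(N^{a-j/2})$.

The support of $F$ stays at a fixed positive distance from $\mu(T_x^*M)$. So $F=|y'|^{2m}G$, where $y'$ is the projection of $y$ onto $E_x$ and $G=O(1;\theta)$. Thus $\hat F=(-\Delta')^m\hat G$, with $\Delta'$ the Laplacian along $E_x$. Integrate by parts. The terms in which $\kappa$ is differentiated are negligible, by the decay of $\hat G$. The remaining term is $O(\theta^qN^{a-m})$, and $m$ is arbitrary.

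(iii) Write $y=\mu(x,\nu)$, so that $y_l=\nu\cdot Y_l$. On $U_5$,
$$g_s^*(A\mathbf e)=\mathbf e\,e^{is\cdot y}\,e^{i\varphi}g_s^*A,\qquad\varphi=s\cdot\int_0^1\big(y\circ e^{\tau hs\cdot Y}-y\big)\,d\tau.$$
Regard $e^{i\varphi}g_s^*A$ as a function of $h$, with $\nu$ and $A$ fixed. Its $j$th derivative is $O(\theta^{4j})$ for $|s|\le\theta^2$. Its $j$th Taylor coefficient at $h=0$ is a polynomial of degree at most $2j$ in $s$, and involves at most $j$ derivatives of $A$. The first two coefficients are $A$ and $L_{s\cdot Y}A$ plus a scalar multiple of $A$.

Since $h\theta^4\le\theta^{-6}$, the Taylor remainder of order $m$ contributes $O(\theta^{q-6m})$. In the other terms we may drop $\kappa$, at a negligible cost, and use
$$\int\hat F(s)s^\alpha e^{is\cdot y}ds=(-i\partial)^\alpha F(y).$$
This gives the expansion. For $\bar{\mathbf e}$ the derivatives of $F$ are evaluated at $\mu(x,-\nu)$, where they all vanish. Q.E.D.

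We now regard $h$ as a formal variable. An *amplitude* is a series $\sum_{j\ge0}h^jB_j$ with $B_j=O(\theta^{3j};\theta)$ supported in $U_4$. Call it *realizable* if there are $V$ and $p$ such that, for all $b$ and $K$, its sufficiently long truncations at $h=1/N$ satisfy (2) in place of $B$. The operators
$$T_f=\sum_jh^jP_j(f),\qquad D_Y=\nu\cdot Y-ihL_Y$$
map amplitudes to amplitudes, and $(D_YB)\mathbf e=-ihL_Y(B\mathbf e)$.

**Fact 2.5.2.** If $Z=\mathrm{Re}(A\mathbf e)$ on $U$, then $T_fA$ is realizable. The operators $T_f$ preserve realizability. So do the $D_Y$, for $Y$ in a bounded subset of a finite-dimensional subspace of $\mathrm{Lie}\,\mathcal F$.

Indeed, the first assertion is Claim 2.5.1 applied to $2Z$, which equals $A\mathbf e+\bar A\bar{\mathbf e}$ on $U$. For the second, apply the Riemann sum in (i) to both fields in (2). For the third, use a finite difference formula of order $m$: for $W=O(1;N)$,
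$$L_YW=N^2\sum_{j=0}^m\gamma_j\,(e^{jY/N^2})^*W+O(N^{1-m}),$$
with constants $\gamma_j$ depending only on $m$. Each operation multiplies the previous error by at most a fixed power of $N\le\theta^b$. It increases $p$ by an amount independent of $b$ and $K$.

So far we can multiply the wave by functions, to leading order. The next claim changes its direction.

**Claim 2.5.3.** There are finitely many realizable amplitudes which on $U_2$ have the form $h^2\sum_jh^jC_j^\iota$, where $C_j^\iota=O(1;1)$ and $\sum_\iota C_0^\iota(C_0^\iota)^*\ge c'I$ for a constant $c'>0$.

*Proof of Claim 2.5.3.* Consider the algebra generated by constants, $h$, the $T_f$ and the $D_Y$. Each element has the form $f+hP+O(h^2)$, where $f$ is a scalar function, $P$ is of first order with scalar principal part, and
$$\nu\cdot PB=iB\cdot\nabla f\quad\text{whenever }\nu\cdot B\equiv0.$$
For $D_Y$ this is immediate, and for $T_f$ it follows from (3) and the chain rule. It is preserved by products. Consequently, on an open set where $f=0$, the operator $P$ lies at each point in the space
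$$\mathfrak P_\nu=\{w\cdot\nabla+G:\ w\in\mathbb C^d,\ G\text{ a matrix preserving }\nu^\perp\}.$$

Choose a linear map $Y\mapsto\tilde Y\in\mathrm{Lie}\,\mathcal F$ on the polynomial fields of degree at most 2 in $U$. By density we can let $\tilde Y\to Y$ in $C^\infty(U_5)$. Write $o(1)$ for functions, or operators of bounded order, whose coefficients then tend to zero with all derivatives, uniformly in $\nu$. Fix cutoffs $\chi$ and $\chi'$, equal to 1 on $U_3$ and $U_2$ and supported in $U_4$ and $U_3$, respectively.

If $Y$ is affine and $\nu\cdot Y$ is constant, then on $U_3$
$$D_{\tilde Y}-\nu\cdot Y-T_{\chi\,\nu\cdot(\tilde Y-Y)}=h(-iL_Y+o(1))+O(h^2).$$
Let $Y$ run through an orthonormal basis of such fields, adjoin the operator $h$, and call the resulting operators $E_\alpha$. Now $L_Y=Y\cdot\nabla-DY$, where $Y(x)$ is arbitrary and $DY$ is any matrix with image in $\nu^\perp$. Hence these $L_Y$ and the identity form a basis of $\mathfrak P_\nu$ at each point, uniformly. The coefficients of $h$ in the $E_\alpha$ lie in $\mathfrak P_\nu$. So they too form such a basis when $\tilde Y$ is close to $Y$.

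For a constant field $Y$ and a linear function $\ell$, direct computation gives
$$\big(L_{\ell^2Y}L_Y-2L_{\ell Y}L_{\ell Y}+L_YL_{\ell^2Y}\big)W=-4\,\ell(Y)\,\ell(W)\,Y.$$
Identities of this kind are classical in the study of ideals of vector fields (Grabowski 1978). It follows that
$$D_{\ell^2Y}D_Y-2D_{\ell Y}D_{\ell Y}+D_YD_{\ell^2Y}=h^2G,\qquad G=4\ell(Y)\,Y\otimes\ell.$$
Replace the three fields by their approximants. The result is
$$\tilde\Omega=r+h\,o(1)+h^2(G+o(1)),\qquad r=o(1).$$
On $U_3$, the series $\tilde\Omega-T_{\chi r}$ has no constant term. Its coefficient of $h$ therefore lies in $\mathfrak P_\nu$, and has coordinates $r_\alpha=o(1)$ in the basis just found. Thus on $U_2$
$$\Omega:=\tilde\Omega-T_{\chi r}-\sum_\alpha T_{\chi'r_\alpha}E_\alpha=h^2(G+o(1))+O(h^3).$$

Choose finitely many pairs $(Y,\ell)$ whose matrices $G^\iota$ span all $d\times d$ matrices. By Fact 2.5.2 the amplitudes $\Omega^\iota T_\chi A$ are realizable. Their leading coefficients on $U_2$ are $G^\iota A+o(1)$. Since $A=O(1;1)$ and $|A|\ge c$, the claim holds once the approximants are fixed close enough. Q.E.D.

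Now let $B$ be as in the lemma. Determine scalar functions $f_{\iota,j}$ successively from
$$\sum_\iota f_{\iota,j}C_0^\iota=\delta_{j0}B-\sum_\iota\ \sum_{\substack{j_1+j_2+j_3=j\\ j_1<j}}P_{j_2}(f_{\iota,j_1})C_{j_3}^\iota,$$
taking at each point the solution of least norm. By induction, $f_{\iota,j}=O(\theta^{3j};\theta)$ is supported in $U_1$. Hence $f_\iota=\sum_{j<m}N^{-j}f_{\iota,j}$ is $O(1;\theta)$.

Apply $T_{f_\iota}$ to the amplitudes of Claim 2.5.3 and sum over $\iota$. The sum is realizable, with $V$ and $p$ independent of $m$. Its long truncations equal $h^2\big(B+O((h\theta^3)^m)\big)$. Multiplying by $N^2$ and taking $m$ large gives (2). Q.E.D.

## 3 Controllability

A family $\mathcal F\subset\mathrm{Vec}(M)$ defines the right-invariant system $\dot\phi_t=u_t\circ\phi_t$ on $\mathrm{Diff}_0(M)$. A control $u$ is *admissible* if it is smooth on $[0,1]\times M$ and $u_t\in\mathrm{span}\,\mathcal F$ for every $t$. The time-one maps of admissible controls form a group $\mathcal R(\mathcal F)$ containing $\mathcal P(\mathcal F)$, since controls can be reversed and, after reparametrization, concatenated. We call $\mathcal F$ *exactly controllable* if $\mathcal R(\mathcal F)=\mathrm{Diff}_0(M)$.

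**Theorem 3.1.** Let $M$ be a closed connected manifold and $\mathcal F\subset\mathrm{Vec}(M)$. Suppose that $\mathrm{Lie}\,\mathcal F$ is dense in $\mathrm{Vec}(M)$, and that $\mathcal F$ contains a sequence of waves whose frequencies have polynomial gaps. Then $\mathcal F$ is exactly controllable.

For the converse, give $M$ a Riemannian metric and let $\Delta=\nabla^*\nabla$ act on vector fields. For $\Lambda\subset[0,\infty)$, let $H_\Lambda$ consist of the smooth fields whose spectrum with respect to $\sqrt\Delta$ lies in $\Lambda$.

**Theorem 3.2.** Suppose that $\Lambda$ does not have polynomial gaps, and let $\sigma>d/2+1$. Then the elements of $\mathrm{Diff}_0(M)$ attained by measurable $H_\Lambda$-valued controls with integrable Sobolev norm $\|u_t\|_{W^{\sigma,2}}$ form a meagre set. In particular, $H_\Lambda$ is not exactly controllable.

Together these give necessary and sufficient conditions. Write $\mathbb T^d=\mathbb R^d/2\pi\mathbb Z^d$.

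**Theorem 3.3.**

(i) Let $H\subset\mathrm{Vec}(\mathbb T^d)$ be a closed translation-invariant subspace with dense Lie algebra. It is exactly controllable if and only if the lengths of the Fourier modes occurring in $H$ have polynomial gaps.

(ii) Let $S=-S\subset\mathbb Z^d$. The space of all smooth fields with Fourier spectrum in $S$ is exactly controllable if and only if $S$ generates $\mathbb Z^d$ and $\{|n|:n\in S\}$ has polynomial gaps.

(iii) Let $M$ be a closed connected Riemannian manifold, $\mathcal N\subset[1,\infty)$ and $0<\delta<1$. Put $\Lambda=\bigcup_{N\in\mathcal N}[N-N^\delta,N+N^\delta]$. Then $H_\Lambda$ is exactly controllable if and only if $\mathcal N$ has polynomial gaps.

Theorem 3.1 is obtained by iterating the following consequence of Lemma 2.5.

**Corollary 3.4.** Under the hypotheses of Theorem 3.1 there are constants $\Gamma_l$, and increasing sequences $m_k,b_k\ge2$ indexed by $k\ge p+3$, with the following property. Given $k$ and $K$, let $\theta$ be large and let $\psi=\mathrm{id}+O(\theta^{-m_k};\theta)$ be a diffeomorphism supported in $U_{1/2}$. Then there is a word $\Psi$, with at most $\theta^{p+1}$ letters, such that $\|\Psi-\psi\|_0\le\theta^{-K}$. Each letter $X$ is a real multiple of a member of $\mathcal F$, and
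$$\|X\|_k\le\theta^{-k},\qquad\|X\|_l\le\Gamma_l\,\theta^{-k}\theta^{b_kl}\quad(l\ge0).\tag{4}$$
The threshold for $\theta$ depends only on $k$, $K$ and the constants in the bound for $\psi$.

*Proof of Corollary 3.4.* The space $V$ lies in the span of brackets of length at most $r$ of a finite subfamily $\mathcal F_0$. Put $\beta=10+2r(k+1)$ and $b_k=\gamma\beta$. Choose a wave $Z$ with frequency $N\in[\theta^\beta,\theta^{b_k}]$. Choose $m_k$ so that $\varepsilon=\theta^{-m_k}$ satisfies
$$\sqrt\varepsilon\,N^{p+a+k+1}\theta^{p+k+1}\le1\quad\text{for all }N\le\theta^{b_k}.\tag{5}$$
Each approximation below will have error $O(\theta^{-K-1})$.

First we replace $\psi$ by a flow. In the chart put $v_1=\psi-\mathrm{id}$ and $v_{j+1}=v_j+\psi-e^{v_j}$. After dilation by $\theta$, fields that are $O(\varepsilon;\theta)$ have all derivatives $O(\varepsilon\theta)$. On such fields the map $v\mapsto e^v-\mathrm{id}-v$ has Lipschitz constant $O(\varepsilon\theta)$ in each $C^l$. Hence $\psi-e^{v_j}=O(\varepsilon(\varepsilon\theta)^j;\theta)$. So it suffices to approximate $e^v$, where $v=O(\varepsilon;\theta)$ is supported in $U_{1/2}$.

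Let $\chi$ be a cutoff supported in $U_1$ and equal to 1 on $U_{1/2}$. With $\nu=n/N$ and $B=v-\frac12(\nu\cdot v)\nu$, one has
$$[\chi\nu\cos(n\cdot x),\,B\sin(n\cdot x)]-[\chi\nu\sin(n\cdot x),\,B\cos(n\cdot x)]=N\big(B+(\nu\cdot B)\nu\big)=Nv.\tag{6}$$
Thus $v=[W_1,W_2]-[W_3,W_4]$, where each $W_j$ is $\sqrt{\varepsilon/N}$ times the real or imaginary part of a field covered by Lemma 2.5. We make four replacements.

1. By Lemma 2.2(b), replace $e^v$ by a word of bounded length in bounded multiples of the $W_j$.
2. By Lemmas 2.5 and 2.1, replace each letter by a sum of $O(\theta^p)$ fields $c\,g^*Z$, with $c$ real and $|c|\le C\sqrt\varepsilon N^p$.
3. Each summand is $O(\sqrt\varepsilon N^{p+a};N)$. By Lemma 2.2(a), replace the flow of each sum by $O(\theta^p)$ factors $e^{cg^*Z}=g^{-1}e^{cZ}g$.
4. Each $g^{\pm1}$ is a product of at most $p$ maps $e^Y$. Here $Y$ is a fixed Lie polynomial in multiples of size $O(N^{-1/(2r)})$ of members of $\mathcal F_0$. By Lemma 2.2(b), replace $e^Y$ by a word of bounded length in such multiples.

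In each use of Lemma 2.2 we have $Q\alpha\lambda=O(\theta^{-k-1})$, by (5) and the choice of $\beta$. In each intermediate word the $C^1$ norms of the letters sum to $O(\theta^{p-k-1})$. The errors therefore add, and are as small as required when the orders in Lemmas 2.2 and 2.5 are large.

The final word has $O(\theta^p)$ letters. Each is either $tX$ with $X\in\mathcal F_0$ and $|t|\le C\theta^{-k-1}$, or $cZ$ with $|c|\le C\theta^{-k-1}N^{-a-k}$. For large $\theta$ this gives (4), with $\Gamma_l$ depending only on $\mathcal F_0$ and the sequence of waves. Q.E.D.

*Proof of Theorem 3.1.* As $\mathrm{Diff}_0(M)$ is connected, it suffices to show that $\mathcal R(\mathcal F)$ contains a neighbourhood of the identity. The group is metrizable and convergent sequences are bounded. So it is enough to fix a $C^\infty$-bounded set of diffeomorphisms $\phi$, with inverses bounded in $C^1$, and to attain those for which $\|\phi-\mathrm{id}\|_0$ is small. All constants below are uniform on this set.

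By the classical Rashevsky–Chow theorem, $\mathcal P(\mathcal F)$ is transitive on $M$. Choose $f_1,\dots,f_J\in\mathcal P(\mathcal F)$ such that the sets $O_j=f_j^{-1}(U_{1/4})$ cover $M$. For words $\Phi_1,\dots,\Phi_J$ put
$$G_0=\mathrm{id},\qquad G_j=G_{j-1}\,f_j^{-1}\Phi_jf_j,\qquad E=\phi\,G_J^{-1}.$$

We lengthen the words in stages. Stage $\tau$ has parameters $\theta=\theta_\tau$ and $k=k_\tau\ge p+3$, with $\theta_{\tau+1}=\theta^{b_k}$. Put $\eta_\tau=J\sum_{\tau'<\tau}\theta_{\tau'}^{-2}$, which is uniformly small when $\theta_1$ is large. At the start of stage $\tau$ we require
$$\sum\|X\|_1\le\eta_\tau,\qquad\sum\|X\|_l\le\eta_\tau\Gamma_l\theta^l\ \ (l\geq 0),\qquad\|E-\mathrm{id}\|_0\le\theta^{-2m_k},\tag{7}$$
where the sums run over all letters. For stage 1 we take empty words, $k_1=p+3$, a large $\theta_1$, and $\phi$ close enough to the identity.

Assume (7). By Lemma 2.1, the $G_j$ and $E$ are $O(1;\theta)$, and they and their inverses are bounded in $C^1$. By (1), $E$ is $C^1$-close to the identity. Let $\pi$ be the nearest-point projection onto $M$, and let $\chi_j$ be a partition of unity subordinate to the $O_j$. Put
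$$E^{(j)}=\pi\big(\mathrm{id}+(\chi_1+\dots+\chi_j)(E-\mathrm{id})\big),\qquad E_j=(E^{(j-1)})^{-1}E^{(j)}.$$
Then $E=E_1\cdots E_J$, and $E_j$ is supported in $O_j$. The maps
$$\psi_j=f_jG_{j-1}^{-1}E_jG_{j-1}f_j^{-1}$$
are supported in $U_{1/2}$, because the $G_j$ are uniformly close to the identity. Since $f_j^{-1}\psi_j\Phi_jf_j=G_{j-1}^{-1}E_jG_j$, we have
$$\phi=(f_1^{-1}\psi_1\Phi_1f_1)\cdots(f_J^{-1}\psi_J\Phi_Jf_J).\tag{8}$$
Also $\psi_j=O(1;\theta)$ and $\|\psi_j-\mathrm{id}\|_0\le C\theta^{-2m_k}$. By (1), $\psi_j=\mathrm{id}+O(\theta^{-m_k};\theta)$, with constants independent of the stage.

Apply Corollary 3.4 to each $\psi_j$ with $K=2b_km_{k+1}+1$, and replace $\Phi_j$ by $\Psi_j\Phi_j$. By (8), the new error is at most
$$C\theta^{-K}\le\theta_{\tau+1}^{-2m_{k+1}}.$$
At most $J\theta^{p+1}$ letters have been added. So (4) shows that (7) holds at the next stage, with either $k$ or $k+1$.

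This step is valid whenever $\theta$ exceeds a threshold $\Theta(k)$ independent of the stage. We take $\theta_1\ge\Theta(p+3)$. We set $k_{\tau+1}=k+1$ if $\theta_{\tau+1}\ge\Theta(k+1)$, and $k_{\tau+1}=k$ otherwise. The construction then continues indefinitely, and $k_\tau\to\infty$.

It remains to run each of the $J$ infinite words in finite time. Give each letter $X$ of stage $\tau$ a time interval of length $\theta_\tau^{-p-2}$. On it, use $X$ times a rescaled bump function of integral 1. The total time is at most $\sum\theta_\tau^{-1}<\infty$. By (4), once $k_\tau\ge l$ the control satisfies
$$\|\partial_t^ju_t\|_l\le C_j\,\theta_\tau^{(p+2)(j+1)-k_\tau}$$
during stage $\tau$. This tends to zero for all $j$ and $l$, so the control extends smoothly by zero at the final time. Hence each $\Phi_j$ converges to an element $\Phi_j^\infty$ of $\mathcal R(\mathcal F)$. By (7), $\phi$ is the product of the maps $f_j^{-1}\Phi_j^\infty f_j$. Q.E.D.

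*Proof of Theorem 3.2.* Choose $R_j\to\infty$ with $\Lambda\cap[R_j,R_j^j]=\emptyset$. Let $\mathcal R_L\subset\mathrm{Diff}_0(M)$ be the set attained with $\int\|u_t\|_{W^{\sigma,2}}dt\le L$. We show that each $\mathcal R_L$ is nowhere dense.

Split such a control as $u=u'+u''$, with spectra below $R_j$ and above $R_j^j$. Sobolev's embedding gives
$$\int\|u'_t\|_1dt\le CL,\qquad\int\|u'_t\|_l\,dt\le C_lLR_j^l,\qquad\int\|u''_t\|_0dt\le CLR_j^{-j}.$$
By Lemma 2.1, every $\phi\in\mathcal R_L$ is within $CR_j^{-j}$, in $C^0$, of a map that is $O(1;R_j)$. For a bump function $\chi$ in a chart put
$$I_j(\phi)=\int\chi(x)\,\phi(x)\,e^{-iR_j^2x_1}dx\in\mathbb C^D.$$
Integration by parts gives
$$|I_j(\phi)|\le CR_j^{-j}+C_lR_j^{-l}\quad\text{for every }l,\tag{9}$$
uniformly on $\mathcal R_L$, and hence on its closure.

Suppose that this closure has an interior point $\phi$. Choose $\chi$ with $\int\chi^2\partial_1\phi\ne0$. For some $m$ and all large $j$, the closure contains
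$$\phi_j=\phi\circ\big(\mathrm{id}+R_j^{-m}\chi\cos(R_j^2x_1)\,\partial_1\big).$$
But $I_j(\phi_j)-I_j(\phi)=R_j^{-m}\big(\frac12\int\chi^2\partial_1\phi+o(1)\big)$, which contradicts (9). The last assertion follows because $\mathrm{Diff}_0(M)$ is a Baire space. Q.E.D.

*Proof of Theorem 3.3.* In each case the gap condition is necessary by Theorem 3.2. In (iii), note that $\Lambda$ has polynomial gaps exactly when $\mathcal N$ does.

(i) If the mode $n\ne0$ occurs in $H$, convolution with $\cos(n\cdot x)$ shows that $H$ contains $\mathrm{Re}(ve^{in\cdot x})$ for a unit vector $v\in\mathbb C^d$. These fields are waves, so Theorem 3.1 applies.

(ii) If $S$ generates a proper subgroup, all controlled flows commute with some nontrivial translation, and controllability fails. Conversely, suppose that $S$ is infinite and generates $\mathbb Z^d$. By (i), it suffices to prove that the Lie algebra is dense.

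Let $\Sigma\supset S$ be the symmetric set of those $n$ for which the complexified Lie algebra contains all fields $ve^{in\cdot x}$. We have
$$[ve^{im\cdot x},we^{in\cdot x}]=i\big((v\cdot n)w-(w\cdot m)v\big)e^{i(m+n)\cdot x}.$$
Let $m\ne n$ lie in $\Sigma$, with $n\ne0$, say. Choose $v$ with $v\cdot n=1$ and $v\cdot m\ne1$. Then $w\mapsto w-(w\cdot m)v$ is invertible, so $m+n\in\Sigma$. Also $2m=(m+n)+(m-n)$ lies in $\Sigma$, on taking $n\in S\setminus\{0,\pm m\}$. So $\Sigma$ is a group, and $\Sigma=\mathbb Z^d$.

(iii) Near any point choose coordinates in which $x_1$ is a distance function, so that $|dx_1|=1$. For $A$ smooth and compactly supported in the chart,
$$\|(\Delta-N^2)^m(Ae^{iNx_1})\|_{W^{s,2}}\le C_{m,s}N^{m+s}.$$
On the other hand, $|\lambda^2-N^2|\ge N^{1+\delta}$ when $\lambda\geq0$ and $|\lambda-N|\ge N^\delta$. Hence, for $N\in\mathcal N$, the real and imaginary parts of $Ae^{iNx_1}$ differ from elements of $H_\Lambda$ by errors that decay faster than any power of $N$ in every $C^l$.

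By (6) and a partition of unity, $\mathrm{Lie}\,H_\Lambda$ is dense. Absorbing the errors into $A$, on a ball where $A$ is bounded away from zero, gives waves in $H_\Lambda$ along any sequence $N_j\to\infty$ in $\mathcal N$. Choose one with polynomial gaps and apply Theorem 3.1. Q.E.D.

**Example 3.5.** On the circle, consider the family of Khajeh Salehani and Markina (2012),
$$\cos x\,\partial_x,\quad\sin x\,\partial_x,\quad\cos2x\,\partial_x,\quad\sin2x\,\partial_x.$$
Its Lie algebra consists of all trigonometric polynomial fields, and so is dense. By Theorem 3.2 its reachable set is meagre. It remains meagre after adding the sines and cosines of all frequencies $2^{j!}$.

Add instead the fields $\sin(2^{2^j}x)\partial_x$, $j\ge1$. By Theorem 3.1, every orientation-preserving smooth diffeomorphism of the circle is now attained by a smooth control.

The closed span $H$ of this last family is not bracket generating. The spectrum of a bracket of $r$ elements of $H$ lies in an $r$-fold sumset of the modes, which has $O((\log\log R)^r)$ points in $[-R,R]$. Thus every element of $\mathrm{Lie}\,H$ has a Fourier spectrum of density zero, and yet $H$ is exactly controllable.
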